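\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\saw}{saw}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}
\begin{center}
{\bfseries\sffamily\huge Counting the Supports of\\[4pt] Sparseness-Enforcing Projections}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
\textbf{Abstract.}
The Euclidean projection onto a set on which Hoyer's sparseness measure equals $\sigma^*$ is piecewise smooth, with one formula for each support.
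We determine how many supports can occur when the $n$-dimensional argument ranges over an affine subspace of fixed dimension $r$.
The maximum is $\Theta((1+\sigma^*n)^{r+1})$, uniformly in $\sigma^*$.
As $n\to\infty$ and $\sigma^*\to1$, it is asymptotic to the number of all cells of a generic arrangement of $n$ hyperplanes in dimension $r+1$.
A single line can thus carry quadratically many supports, polynomially more than for the simplex projection or for hard thresholding.
For networks with $L$ layers of such projections we obtain the tight order $(1+\sigma^*n)^{(r+1)L}$, where rectifier networks attain $n^{rL}$.
\end{abstract}

\section{Introduction}
Many learning methods ask for representations in which a few coordinates carry most of the weight.
A common way to quantify this is the measure of Hoyer~\cite{Hoyer},
\[
  \sigma(x):=\frac{\sqrt n-\norm{x}_1/\norm{x}_2}{\sqrt n-1},\qquad x\in\R^n\setminus\{0\}.
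\]
Prescribing a value $\sigma^*\in(0,1)$ amounts to prescribing $k:=\norm{x}_1^2/\norm{x}_2^2\in(1,n)$, which acts as an effective number of nonzero entries and need not be an integer.
After a convenient normalization, the non-negative vectors of this sparseness form the set
\[
  D:=\{s\in\R^n_{\geq0}\mid \norm{s}_1=k\text{ and }\norm{s}_2^2=k\}.
\]

An algorithm for the Euclidean projection onto $D$ was given in~\cite{Hoyer}, and the projection is unique almost everywhere~\cite{Theis}.
It subtracts a threshold from all entries, clips at zero and rescales~\cite{Potluru}.
Thom and Palm~\cite{TP} locate the threshold as the zero of a monotone auxiliary function and compute the gradient of the projection; see also~\cite{TRP,LWS}.
Their formulas are explicit once the support of the result is known, and they change whenever the support does.
The supports therefore index the smooth pieces of the projection.

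For a fixed argument there are at most $n$ candidates for the support.
In applications, however, the argument moves.
A line search in projected gradient descent moves it along a line.
A network layer that uses the projection as its transfer function~\cite{TPnet} moves it over an affine subspace whose dimension $r$ is that of the input.
How many supports can then occur?

Every support corresponds to a cell in an arrangement of $n$ hyperplanes in $\R^{r+1}$, the additional dimension being the threshold.
This gives the bound $O(n^{r+1})$.
But the threshold is a function of the input, so only the cells met by one hypersurface count, and for related operators this is a serious restriction.
The constant threshold of a rectifier (ReLU) layer allows $O(n^r)$ supports.
The threshold of the simplex projection is a convex function, which allows at most $2n+1$ supports on a line and $O(n^r\log n)$ in general by the zone theorem for convex surfaces~\cite{APS}.
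Keeping the $k$ largest entries leads to the classical $k$-set problem, with bounds $O(nk^{1/3})$ on a line~\cite{Dey} and $O(n^{r+1-c_r})$, $c_r>0$, in general~\cite{ABFK,ZV}.
We are not aware of earlier work on the corresponding count for $D$.

In this work we show that no such saving exists for the sparseness projection.
We first prove that at most $4(r+2)(n-k)$ coordinates can vanish anywhere on the subspace.
We then use only $\lfloor k\rfloor+2$ coordinates to steer the threshold through \emph{every} cell of an arrangement formed by the others.
Together these results determine the order of the maximum for all $k$, and its leading constant for $k=o(n)$.
Next we show that the additional factor is gained again in each layer of a network, so that the known order $n^{rL}$ for rectifier networks~\cite{Montufar,Raghu} becomes $n^{(r+1)L}$ for fixed $\sigma^*$.
Finally, we show that on a random line the expected number of pieces is only linear.

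\section{Notation and Prerequisites}
We write $e$ for an all-ones vector, $e_i$ for a canonical basis vector and $z_+$ for the entrywise maximum of $z$ and $0$.
Constants hidden in asymptotic notation depend only on $r$ and, where it occurs, on $L$.
Since $n-k=\sigma^*(\sqrt n-1)(\sqrt n+\sqrt k)$, we have $1+n-k=\Theta(1+\sigma^*n)$.

All points of $D$ have the same length, so the projections of $x\in\R^n$ are the maximizers of $x^Ts$ over $s\in D$.
Supports are therefore unaffected by rescaling $D$, by multiplying $x$ with a positive number, or by adding a multiple of $e$ to $x$.
In particular, our examples can be shifted into the non-negative orthant.
We use a polynomial form of the auxiliary function of~\cite{TP}:

\begin{definition}
Let $H(z):=\norm{z_+}_1^2-k\norm{z_+}_2^2$.
A number $\alpha<\max_ix_i$ is a \emph{threshold} of $x$ if $H(x-\alpha e)=0$.
We call $x$ \emph{regular} if it has a threshold that equals none of its entries and is exceeded by more than $k$ of them.
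\end{definition}

The next facts are known~\cite{Potluru,TP,LWS}. We include a short proof in our normalization.

\begin{proposition}\label{prop:rep}
Let $x\in\R^n$.
\begin{enumerate}
\item If $\alpha$ is a threshold of $x$ and $z:=x-\alpha e$, then the projection of $x$ is unique and equals $\proj_D(x)=\gamma z_+$, where $\gamma:=k/\norm{z_+}_1$.
\item If the projection of $x$ is unique, then $x$ has a threshold.
\item The regular vectors form an open set, on which $\proj_D$ is smooth and has locally constant support.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The point $\gamma z_+$ lies in $D$.
For $s\in D$ we have $x^Ts-\alpha k=z^Ts\leq z_+^Ts\leq\sqrt k\norm{z_+}_2$, with equality throughout exactly for $s=\gamma z_+$.

(b) Let the largest entry of $x$ occur $\mu$ times.
If $\mu>k$, then $D$ contains a point that is supported in these $\mu$ coordinates and is not constant on them.
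Permuting them gives several projections.
Hence $\mu\leq k$.
The ratio $\norm{z_+}_1^2/\norm{z_+}_2^2$ equals $\mu$ for $\alpha$ slightly below $\max_ix_i$ and tends to $n$ as $\alpha\to-\infty$, so it takes the value $k$.

(c) If $z$ has no zero entry and $d>k$ positive entries, then
\begin{equation}\label{eq:derivative}
  \tfrac{\partial}{\partial\alpha}H(x-\alpha e)=-2(d-k)\norm{z_+}_1<0,
\end{equation}
and the implicit function theorem applies.
\end{proof}

\begin{definition}
For $r\geq1$, let $N(n,k,r)$ be the maximum, over all affine maps $x\colon\R^r\to\R^n$, of the number of distinct supports of $\proj_D(x(u))$.
Here $u$ ranges over the points at which the projection is unique.
\end{definition}

Put $C(m,j):=\sum_{i=0}^j\binom mi$.
We need three classical bounds, taken from~\cite{Buck}, \cite{CS} and~\cite{BPR}, respectively.

\begin{proposition}\label{prop:classical}
Let $j\geq2$ be fixed.
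\begin{enumerate}
\item The complement of $m$ hyperplanes in $\R^j$ has at most $C(m,j)$ cells.
\item Among $n$ points in $\R^j$, the number of subsets of size at most $d\geq1$ that are strictly separated from the remaining points by a hyperplane is $O(n^{\lfloor j/2\rfloor}d^{\lceil j/2\rceil})$.
\item A family of $m$ polynomials of bounded degree on $\R^j$ realizes $O((m+1)^j)$ sign vectors.
\end{enumerate}
\end{proposition}

\section{Coordinates That Can Vanish}
A single point of $D$ has at most $n-k$ zero entries.
We show that the zero entries of all projections from a low-dimensional subspace are confined to one set that is not much larger.
The statement is a variant of the structural theorem on heavy coordinates in~\cite{CWW}, and the proof follows the random sampling arguments of~\cite{CS,Cohen}.

\begin{lemma}\label{lem:vanish}
Let $\mathcal A\subseteq\R^n$ be an affine subspace of dimension at most $r$.
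Let $Z$ be the set of all $i$ such that $\proj_D(x)_i=0$ for some $x\in\mathcal A$ with a unique projection.
Then $|Z|\leq4(r+2)(n-k)$.
\end{lemma}
\begin{proof}
Let $V$ be the linear span of $\mathcal A$ and $e$, so that $\dim V\leq r+2$.
For $i\in Z$ choose $x\in\mathcal A$ whose projection $p=\gamma(x-\alpha e)_+$ has $p_i=0$, and put $v:=e-\gamma(x-\alpha e)\in V$.
Then $v_i\geq1$, and $1-p_j=\min(1,v_j)$ for all $j$.
Therefore
\begin{equation}\label{eq:mass}
  \sum_{j=1}^n\min(1,v_j^2)\leq\norm{e-p}_2^2=n-2k+k=n-k.
\end{equation}
In particular, $n-k\geq1$ unless $Z$ is empty.

Form a random set $S$ by including each coordinate independently with probability $\rho:=1/(2(n-k))$.
Let $Q$ be the orthogonal projector of $\R^S$ onto the restriction of $V$ to $S$.
Its diagonal entries are non-negative and sum to at most $r+2$.
If $i\in Z\cap S$ and $v$ is the vector chosen for $i$, then
\[
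  Q_{ii}=\norm{Qe_i}_2^2\geq\frac{v_i^2}{\sum_{j\in S}v_j^2}
  \geq\frac1{1+\sum_{j\in S\setminus\{i\}}v_j^2}
  \geq1-\sum_{j\in S\setminus\{i\}}\min(1,v_j^2).
\]
The last step is trivial if some $v_j^2$ in the sum is at least $1$, and otherwise it is the inequality $1/(1+a)\geq1-a$.
By~\eqref{eq:mass}, the expectation of $Q_{ii}$ given $i\in S$ is at least $1-\rho(n-k)=1/2$.
Taking the expected trace yields $r+2\geq|Z|\rho/2$.
\end{proof}

The lemma is sharp up to an absolute factor.
Indeed, let $k$ be an integer and let there be $r+1$ disjoint sets of $n-k$ coordinates each.
The indicator vectors of their complements lie in $D$, and on their affine hull $|Z|\geq(r+1)(n-k)$.

\section{Steering the Zero of the Auxiliary Function}
For the lower bounds we split the coordinates into two blocks.
Put
\[
  h:=\lfloor k\rfloor+2\geq3,\qquad c:=h-k\in(1,2],\qquad m:=n-h,
\]
and assume $m\geq0$.
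Choose $a\in\R^h_{>0}$ with $\norm a_1=\norm a_2^2=k$ and $a_2=\dots=a_h$.
Such a vector exists because the squared norm ratio of $(1,\theta,\dots,\theta)$ runs from $1$ to $h$ as $\theta$ runs from $0$ to $1$.
The vector $w:=e_2-e_3\in\R^h$ is orthogonal to both $a$ and $e$.
For $M>0$, $t,\alpha\in\R$ and $y\in\R^m$, define
\[
  X_M(t,y):=\big(Ma+\sqrt M\,tw,\ y\big)\in\R^n,\qquad
  F(t,y,\alpha):=\norm{(y-\alpha e)_+}_1-c\alpha-t^2.
\]
Note that $X_M$ is affine.
The next lemma says that $F$ takes the place of the auxiliary function when $M$ is large.
The first block contributes the concave term $-t^2$, which can offset the convex kinks caused by the second block.

\begin{lemma}\label{lem:steer}
Let $\Gamma$ be a closed line segment in the space of triples $(t,y,\alpha)$.
Suppose that no $y_i-\alpha$ vanishes on $\Gamma$, and that $F$ is positive at one end of $\Gamma$ and negative at the other.
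Then for every sufficiently large $M$ there is a point $(t,y,\alpha)\in\Gamma$ such that:
\begin{enumerate}
\item $X_M(t,y)$ is regular with threshold $\alpha$.
\item The first $h$ entries of its projection are positive, and the others are $\gamma(y-\alpha e)_+$.
\item Along these points, $M\gamma\to1$ and $F(t,y,\alpha)\to0$ as $M\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
For large $M$, the first $h$ entries of $z:=X_M(t,y)-\alpha e$ are positive on all of $\Gamma$.
With $g:=\norm{(y-\alpha e)_+}_1$ we obtain
\[
  \norm{z_+}_1=Mk+g-h\alpha,\qquad
  \norm{z_+}_2^2=M^2k+2Mt^2-2Mk\alpha+O(1).
\]
In this proof, $O(1)$ denotes terms that stay bounded on $\Gamma$ as $M\to\infty$.
It follows that
\[
  H(z)=2Mk\big(g-h\alpha+k\alpha-t^2\big)+O(1)=2Mk\,F(t,y,\alpha)+O(1).
\]
Hence $H(z)$ changes sign along $\Gamma$ when $M$ is large.
At a zero, $z$ has no vanishing entry and at least $h>k$ positive ones.
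Proposition~\ref{prop:rep} gives (a) and (b) with $\gamma=k/(Mk+O(1))$, and (c) follows.
\end{proof}

We now construct an arrangement in which $F$ changes sign on every cell.
Encode a set $J\subseteq\{1,\dots,m\}$ by the sequence of $m+1$ signs whose $i$th member is $+$ exactly if $i\in J$.
The last sign is thus always $-$.
Call $J$ \emph{admissible} if this sequence has at most $r+1$ sign changes.
A set is determined by the positions of these changes, so there are exactly $C(m,r+1)$ admissible sets.
They are the cells of a cyclic arrangement~\cite{Ziegler}; for $r=1$ they are the intervals and the empty set.

\begin{lemma}\label{lem:cyclic}
There is an affine map $x\colon\R^r\to\R^n$ with the following property.
For every admissible set $J$ there is a $u$ such that $x(u)$ is regular and the support of $\proj_D(x(u))$ is $\{1,\dots,h\}\cup(h+J)$.
\end{lemma}
\begin{proof}
Write $u=(t,u_2,\dots,u_r)$ and
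\[
  y_i(u):=b_i(t-t_i)+\sum_{l=2}^ru_l\,i^{l-1},\qquad i=1,\dots,m,
\]
with constants $b_i,t_i>0$ to be chosen.
We identify $(u,\alpha)$ with the pair $(t,P)$, where $P(\tau):=-\alpha+\sum_{l=2}^ru_l\tau^{l-1}$ is an arbitrary polynomial of degree less than $r$.
Put
\[
  z_i(t,P):=y_i(u)-\alpha=b_i(t-t_i)+P(i),\qquad
  F_j(t,P):=\sum_{i\leq j}z_i(t,P)_++cP(0)-t^2,
\]
so that $F_m=F$.
Let $\Omega_j$ be the set of sign sequences $\omega$ of length $j$ for which $(\omega,+)$ has at most $r$ changes.
We choose the pairs $(t_j,b_j)$ successively and maintain two invariants.
\begin{enumerate}[label=(\roman*)]
\item For each $\omega\in\Omega_j$ there is a polynomial $P_\omega$ of degree less than $r$ such that $b_i+P_\omega(i)$ has sign $\omega_i$ for all $i\leq j$.
\item Each admissible $J\subseteq\{1,\dots,j\}$ has two \emph{witnesses} $(t,P)$, one with $F_j>0$ and one with $F_j<0$. At both, $z_i>0$ for $i\in J$ and $z_i<0$ for the other $i\leq j$.
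\end{enumerate}
For $j=0$, take the zero polynomial in (i) and the witnesses $(0,\pm1)$, at which $F_0=\pm c$.

Suppose the invariants hold for $j-1$.
For $\omega\in\Omega_{j-1}$ and $i<j$ we have
\[
  z_i(T,TP_\omega)=T\big(b_i+P_\omega(i)\big)-b_it_i.
\]
Choose $t_j>0$ so large that this number has sign $\omega_i$ for all $T\geq t_j$, all $\omega\in\Omega_{j-1}$ and all $i<j$.
We also require $t_j$ to exceed the $t$-coordinates of the finitely many existing witnesses.

Next let $b_j\to\infty$.
At each existing witness, $z_j$ tends to $-\infty$.
At each point $(2t_j,2t_jP_\omega)$, both $z_j$ and $F_j$ tend to $+\infty$.
We can therefore fix $b_j$ so that $z_j<0$ at the existing witnesses and, for all $\omega\in\Omega_{j-1}$,
\[
  b_j+P_\omega(j)>0,\qquad z_j(2t_j,2t_jP_\omega)>0,\qquad F_j(2t_j,2t_jP_\omega)>0.
\]
The existing witnesses remain valid, because $F_j=F_{j-1}$ there.

An admissible set $J$ with largest element $j$ has a sign sequence $(\omega,+,-,\dots,-)$ with $\omega\in\Omega_{j-1}$.
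On the ray of points $(T,TP_\omega)$ with $T\geq2t_j$, the signs of $z_1,\dots,z_j$ are $(\omega,+)$.
The function $F_j$ is positive at the start of this ray.
It tends to $-\infty$ along the ray, since all its terms except $-T^2$ grow at most linearly.
This gives two witnesses for $J$ and establishes (ii).

For (i), a sequence $(\omega,+)\in\Omega_j$ has $\omega\in\Omega_{j-1}$, and $P_\omega$ can be reused.
A sequence in $\Omega_j$ that ends in $-$ has at most $r-1$ sign changes.
Some polynomial of degree less than $r$ has these signs at $1,\dots,j$, and a large positive multiple of it satisfies (i).

After step $m$, join the two witnesses of each admissible set by a segment.
The affine functions $z_i$ keep their signs on it, so Lemma~\ref{lem:steer} applies.
One value of $M$ serves all of the finitely many segments, and $x(u):=X_M(t,y(u))$ is the desired map.
\end{proof}

\section{A Tight Bound on the Number of Supports}
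The two preceding sections combine to give our main result.
Its last part shows that the count stays as large as it could be when only small supports are admitted.

\begin{theorem}\label{thm:main}
For all $1<k<n$ and $r\geq1$,
\[
  C\big(n-\lfloor k\rfloor-2,\ r+1\big)\ \leq\ N(n,k,r)\ \leq\ C\big(\min\{n,\lfloor4(r+2)(n-k)\rfloor\},\ r+1\big),
\]
where the left side is read as $1$ if $n<\lfloor k\rfloor+2$.
For fixed $r$ the following statements hold.
\begin{enumerate}
\item $N(n,k,r)=\Theta\big((1+n-k)^{r+1}\big)=\Theta\big((1+\sigma^*n)^{r+1}\big)$, uniformly in $k$.
\item If $n\to\infty$ and $k=o(n)$, then $N(n,k,r)\sim C(n,r+1)\sim n^{r+1}/(r+1)!$.
\item If $2(k+r+3)\leq d\leq n$, then the maximum number of supports with at most $d$ elements is $\Theta\big(n^{\lfloor(r+1)/2\rfloor}d^{\lceil(r+1)/2\rceil}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:cyclic}.
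For the upper bound, fix an affine map $x$ and let $Z$ be as in Lemma~\ref{lem:vanish}.
Every support contains the complement of $Z$ and has the form $\{i\mid x_i(u)>\alpha\}$.
Raising $\alpha$ slightly leaves this set unchanged and moves $(u,\alpha)$ off all hyperplanes $x_i(u)=\alpha$.
Distinct supports thus yield distinct cells of the arrangement of the $|Z|$ hyperplanes with $i\in Z$.
Proposition~\ref{prop:classical}(a) gives the upper bound, and (a) and (b) follow.

For (c), regard the coefficient vectors of the affine functions $x_i$ as $n$ points in $\R^{r+1}$.
We have just seen that each support is strictly separated from its complement by a hyperplane.
So the upper bound is Proposition~\ref{prop:classical}(b).

For the lower bound it suffices to count admissible sets of size at most $d':=d-h$.
The assumption gives $d/2+r+1\leq d'\leq m$ and $m\geq n/2$.
Put $\nu:=\lceil(r+1)/2\rceil$ and take $\nu$ successive windows of length $\lfloor m/\nu\rfloor$, the first starting at $1$.
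In each window choose a nonempty interval of length at most $\lfloor d'/\nu\rfloor$, for which there are $\Omega(nd)$ possibilities.
If $r$ is even, require the first interval to start at $1$, which leaves $\Omega(d)$ possibilities for it.
The union of the intervals is admissible and has at most $d'$ elements.
Different choices give different unions, and their number is as claimed.
\end{proof}

By Proposition~\ref{prop:rep}(c), all supports used in the lower bounds occur on open sets of inputs.
For large $k\leq n/3$, part (c) shows that a line can carry $\Theta(nk)$ supports of size at most $3k$, compared with $O(nk^{1/3})$ for hard thresholding.
The non-convexity of $D$ is not the cause:

\begin{remark}
Theorem~\ref{thm:main} also holds for the projection onto the convex set
\[
  K:=\{s\in\R^n_{\geq0}\mid\norm s_1=k,\ \norm s_2^2\leq k\}.
\]
By the Karush--Kuhn--Tucker conditions, this projection has the form $p=\gamma(x-\alpha e)_+$ with $0<\gamma\leq1$.
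Since $\norm{e-p}_2^2\leq n-k$, the proofs of the upper bounds carry over.
Conversely, a point of $D$ of this form satisfies those conditions, with multiplier $1/\gamma-1\geq0$ for the quadratic constraint.
In Lemma~\ref{lem:steer} we have $\gamma\to0$, so the lower bounds carry over as well.
\end{remark}

\section{Networks of Projections}
A \emph{network of depth $L$} is a composition $\proj_D\circ A_L\circ\dots\circ\proj_D\circ A_1$ of projections and affine maps, where $A_1\colon\R^r\to\R^n$ and $A_2,\dots,A_L\colon\R^n\to\R^n$.
If all $L$ projections are unique at an input $u$, then the tuple of their supports is the \emph{pattern} of $u$.
We call $u$ \emph{regular} if the arguments of all $L$ projections are regular.
Near such an input, the network is continuous and the pattern is constant.

To multiply the counts of successive layers, we fold the input space with sawtooth functions, as is done for rectifier networks in~\cite{Montufar,Telgarsky}.
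The new point is that the threshold supplies one more coordinate to fold.
Let $q:=\lfloor m/(r+1)\rfloor$.

\begin{lemma}\label{lem:fold}
Let $q\geq1$, let $\mathcal T\subset(0,1)^r$ be finite and let $\varepsilon>0$.
There are an affine map $A\colon\R^r\to\R^n$, a linear map $R\colon\R^n\to\R^r$, and points $u_{\iota,v}\in(0,1)^r$ for $\iota\in\{0,\dots,q-1\}^{r+1}$ and $v\in\mathcal T$, such that:
\begin{enumerate}
\item $A(u_{\iota,v})$ is regular. The support of its projection depends only on $\iota$ and determines $\iota$.
\item $\norm{R\proj_D(A(u_{\iota,v}))-v}_2<\varepsilon$.
\item If $r=1$, then the points with a common $\iota$ are consecutive among all the points, and they depend strictly monotonically on $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Lambda:=100(r+3)q^2$ and $t(u):=\sqrt\Lambda\,(u_1+\frac12)$.
We index $(r+1)q$ entries of $y$ by pairs $(l,i)$ with $0\leq l\leq r$ and $0\leq i<q$, and define
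\begin{align*}
  y_{0,0}&:=\Lambda\big(2u_1+\tfrac18\big), & y_{0,i}&:=2\Lambda(u_1-i)\quad(i\geq1),\\
  y_{1,i}&:=-i, & y_{l,i}&:=u_l-i\quad(l\geq2).
\end{align*}
All remaining entries of $y$ are set to $-q$.
The function
\[
  \saw(\xi):=\xi_++2\sum_{i=1}^{q-1}(-1)^i(\xi-i)_+
\]
maps each interval $(i,i+1)$ with $0\leq i<q$ affinely onto $(0,1)$.

Given $\iota=(\iota_0,\dots,\iota_r)$ and $v$, choose $\xi_l\in(\iota_l,\iota_l+1)$ with $\saw(\xi_l)=v_l$ for $1\leq l\leq r$.
Consider the segment
\[
  \alpha=-\xi_1,\qquad u_l=\xi_l-\xi_1\quad(l\geq2),\qquad u_1=\iota_0+\theta,\quad\theta\in[\tfrac1{10},\tfrac12].
\]
On it we have $y_{l,i}-\alpha=\xi_l-i$ for all $l\geq1$.
Moreover, $y_{0,i}$ is positive for $i\leq\iota_0$ and at most $-\Lambda$ for $i>\iota_0$, while $0<-\alpha<q$.
Hence $y_{l,i}-\alpha$ is positive for $i\leq\iota_l$, and all other entries of $y-\alpha e$ are negative.

From the identity
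\[
  2\sum_{i=0}^{\iota_0}(u_1-i)+\tfrac18-\big(u_1+\tfrac12\big)^2=\theta(1-\theta)-\tfrac18
\]
we obtain
\[
  F=\Lambda\big(\theta(1-\theta)-\tfrac18\big)+B,\qquad
  B:=(\iota_0+1+c)\,\xi_1+\sum_{l=1}^r\sum_{i=0}^{q-1}(\xi_l-i)_+.
\]
Here $0\leq B\leq(r+3)q^2=\Lambda/100$.
So $F$ is negative at $\theta=\frac1{10}$ and positive at $\theta=\frac12$.
Apply Lemma~\ref{lem:steer} to all these segments with a common large $M$, and put $A(u):=X_M(t(u),y(u))$.
This gives points $u_{\iota,v}$ that satisfy (a).

Define $(Rp)_l:=M\big(p_{l,0}+2\sum_{i=1}^{q-1}(-1)^ip_{l,i}\big)$ for $1\leq l\leq r$.
For $p=\proj_D(A(u_{\iota,v}))$ this equals $M\gamma\saw(\xi_l)=M\gamma v_l$, so (b) holds for large $M$.

For (c), fix $\iota_0$.
The corresponding points lie in $(\iota_0,\iota_0+1)$, and $\theta(1-\theta)\to\frac18-B/\Lambda$ as $M\to\infty$.
Now $B$ is strictly increasing in $\xi_1$, and $\theta(1-\theta)$ is strictly increasing on $[\frac1{10},\frac12]$.
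For large $M$ the points are therefore ordered by decreasing $\xi_1$, which implies (c).

Finally, a translation and rescaling of the input moves the finitely many points into $(0,1)^r$.
\end{proof}

\begin{theorem}\label{thm:deep}
For fixed $r$ and $L$, the maximum number of patterns of a network of depth $L$ is
\[
  \Theta\big((1+\sigma^*n)^{(r+1)L}\big),
\]
uniformly in $\sigma^*$.
If $q\geq1$, then some network has at least $q^{(r+1)L}$ patterns at regular inputs.
\end{theorem}
\begin{proof}
For the lower bound we use induction on $L$, starting from the identity and its single empty pattern.
Suppose a network of depth $L-1$ has pairwise distinct patterns on a finite set $\mathcal T\subset(0,1)^r$ of regular inputs.
Choose $\varepsilon$ so that inputs within distance $\varepsilon$ of a point of $\mathcal T$ are regular and share its pattern.
Prepend the map $R\circ\proj_D\circ A$ of Lemma~\ref{lem:fold}, and absorb $R$ into the following affine map or, in the last layer, omit it.
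The points $u_{\iota,v}$ are regular and have $q^{r+1}|\mathcal T|$ distinct patterns.
If $q<1$, then $n-k$ is bounded and the asymptotic lower bound is trivial.

For the upper bound, fix supports $I_1,\dots,I_{l-1}$ and let $U$ be the set of inputs whose pattern begins with them.
It suffices to show that the $l$th support takes $O((1+n-k)^{r+1})$ values on $U$.
Let $E_j$ be the linear map that sets the entries outside $I_j$ to zero, and define
\[
  p^{(0)}:=u,\qquad p^{(j)}:=\gamma_jE_j\big(A_j(p^{(j-1)})-\alpha_je\big)\quad(1\leq j<l).
\]
The entries of $p^{(j)}$ are polynomials of degree at most $j+1$ in $u$ and the scalars $\alpha_1,\gamma_1,\dots,\alpha_j,\gamma_j$.
Consider the system
\begin{equation}\label{eq:system}
  \gamma_j>0,\qquad e^Tp^{(j)}=k,\qquad\big\Vert p^{(j)}\big\Vert_2^2=k\qquad(1\leq j<l).
\end{equation}
For $u\in U$, the actual thresholds and scale factors solve it.

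Every other solution for this $u$ gives the same vectors $p^{(j)}$.
To see this, restrict all vectors to $I_j$.
The mean of $p^{(j)}$ is $k/|I_j|$.
Its deviation from the mean has squared length $k-k^2/|I_j|$ and is a positive multiple of the deviation of $A_j(p^{(j-1)})$ from its mean.
Thus $p^{(j-1)}$ determines $p^{(j)}$.

By induction, $p^{(j)}$ stays in a linear subspace of dimension at most $r+2j$.
Lemma~\ref{lem:vanish} therefore gives a set $Z$ of at most $4(r+2l)(n-k)$ coordinates outside of which the $l$th projection does not vanish on $U$.
For $i\in Z$, let $S_i$ be the set of all $(u,\alpha)\in\R^{r+1}$ for which \eqref{eq:system} has a solution with $A_l(p^{(l-1)})_i>\alpha$.
If $u\in U$ and $\alpha$ is a threshold in layer $l$, then $i\in Z$ belongs to the $l$th support exactly if $(u,\alpha)\in S_i$.

The formula that defines $S_i$ has a bounded number of variables and polynomials, all of bounded degree.
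Apply quantifier elimination~\cite{BPR} with the coefficients treated as free variables.
This describes $S_i$ by the signs of $O(1)$ polynomials of bounded degree on $\R^{r+1}$.
By Proposition~\ref{prop:classical}(c), the number of supports is $O((1+|Z|)^{r+1})$, as required.
\end{proof}

The additional patterns are visible in the function that the network computes:

\begin{corollary}
Let $r=1$ and $q=\lfloor m/2\rfloor\geq1$.
There is a network of depth $L$, followed by an affine scalar output, whose values change sign at least $q^{2L}$ times along a finite increasing sequence of inputs.
A rectifier network with $L$ hidden layers that has the same signs at these inputs must have width at least $q^2-1$.
\end{corollary}
\begin{proof}
Start with the function $v\mapsto v-\frac12$ on $\mathcal T=\{\frac14,\frac34\}$.
Apply Lemma~\ref{lem:fold} $L$ times, each time with $\varepsilon$ small enough to preserve regularity and the signs on the current set $\mathcal T$.
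By part (c), each of the $q^2$ blocks of new points repeats the old sign sequence forwards or backwards.
So the number of sign changes grows by a factor of at least $q^2$.
A rectifier network of width $W$ has at most $(W+1)^L$ affine pieces on a line, and hence at most that many sign changes.
\end{proof}

\section{Random Lines}
Our constructions use several widely separated scales, whereas the experiments in~\cite{TP} use random vectors.
On a random line the quadratic behavior does not occur.

\begin{proposition}
Let $k$ be an integer with $3\leq k\leq n-2$, and let $x,v\in\R^n$ be independent standard Gaussian vectors.
The expected number of $t\in\R$ for which $x+tv$ is not regular is at most $\sqrt2\,n$.
\end{proposition}
\begin{proof}
By scale invariance we may consider $x(\theta):=x\cos\theta+v\sin\theta$ for $|\theta|<\pi/2$.
Almost surely, there is no $\theta$ at which three entries coincide.

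Any vector of length greater than $k$ without three equal entries has a threshold, by the proof of Proposition~\ref{prop:rep}(b).
Each threshold is exceeded by $d>k$ entries, because the Cauchy--Schwarz inequality gives $d\geq k$, with equality only if these entries coincide.
As in~\eqref{eq:derivative}, both one-sided derivatives of $H$ with respect to $\alpha$ are negative at each threshold.
The threshold is therefore unique, and it is a continuous semialgebraic function of the vector.

Almost every vector is regular, since $H(z)$ is a nonzero polynomial on each orthant that contains a positive entry.
At a regular vector with projection $p$, implicit differentiation gives $\partial\alpha/\partial x_j=(1-p_j)/(d-k)$ on the support and $0$ elsewhere.
Hence
\[
  \norm{\nabla\alpha}_2^2=\frac{d-2k+k}{(d-k)^2}=\frac1{d-k}\leq1.
\]

If $x(\theta)$ is not regular, then some entry $x_i(\theta)$ equals its threshold.
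This entry then also equals the threshold $\psi_i(\theta)$ of the vector with entry $i$ deleted.
Condition on all coordinates of $x$ and $v$ other than the $i$th, which fixes the piecewise smooth function $\psi_i$.
Almost surely, none of its finitely many junctions solves $x_i(\theta)=\psi_i(\theta)$.
We apply Rice's formula~\cite{AW} on each piece and then average.
The expected number of solutions is
\[
  \int_{-\pi/2}^{\pi/2}\mathbb E\Big[\varphi(\psi_i(\theta))\,\big|x_i'(\theta)-\psi_i'(\theta)\big|\Big]\,d\theta,
\]
where $\varphi\leq1/\sqrt{2\pi}$ is the standard normal density.
For fixed $\theta$, the derivative $x'(\theta)$ is standard Gaussian and independent of $x(\theta)$.
Given $x(\theta)$, the difference $x_i'(\theta)-\psi_i'(\theta)$ is thus centered normal with variance at most $2$, and its expected absolute value is at most $2/\sqrt\pi$.
The integral is at most $\sqrt2$, and summing over $i$ completes the proof.
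\end{proof}

\section{Conclusion}
We have determined, up to a constant factor and for every degree of sparseness, how many supports the sparseness projection can produce on an affine subspace of fixed dimension.
Although the threshold is determined by the input, in the worst case it acts like an additional free input coordinate, and it does so anew in every layer of a network.
A method that follows the projection piece by piece along a line must therefore be prepared for quadratically many pieces, even though a random line has only linearly many.
For fixed $\sigma^*<1$, the leading constant in Theorem~\ref{thm:main} remains open.

\begin{thebibliography}{99}
\bibitem{Hoyer} P.~O. Hoyer, ``Non-negative matrix factorization with sparseness constraints,'' \emph{Journal of Machine Learning Research}, vol.~5, pp. 1457--1469, 2004.

\bibitem{Theis} F.~J. Theis, K.~Stadlthanner, and T.~Tanaka, ``First results on uniqueness of sparse non-negative matrix factorization,'' in \emph{Proceedings of the European Signal Processing Conference}, 2005.

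\bibitem{Potluru} V.~K. Potluru, S.~M. Plis, J.~Le~Roux, B.~A. Pearlmutter, V.~D. Calhoun, and T.~P. Hayes, ``Block coordinate descent for sparse NMF,'' arXiv:1301.3527, 2013.

\bibitem{TP} M.~Thom and G.~Palm, ``Efficient sparseness-enforcing projections,'' arXiv:1303.5259, 2013.

\bibitem{TRP} M.~Thom, M.~Rapp, and G.~Palm, ``Efficient dictionary learning with sparseness-enforcing projections,'' \emph{International Journal of Computer Vision}, vol.~114, pp. 168--194, 2015.

\bibitem{LWS} H.~Liu, H.~Wang, and M.~Song, ``A unified approach for projections onto the intersection of $\ell_1$ and $\ell_2$ balls or spheres,'' arXiv:1911.03946, 2019.

\bibitem{TPnet} M.~Thom and G.~Palm, ``Sparse activity and sparse connectivity in supervised learning,'' \emph{Journal of Machine Learning Research}, vol.~14, pp. 1091--1143, 2013.

\bibitem{APS} B.~Aronov, M.~Pellegrini, and M.~Sharir, ``On the zone of a surface in a hyperplane arrangement,'' \emph{Discrete \& Computational Geometry}, vol.~9, pp. 177--186, 1993.

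\bibitem{Dey} T.~K. Dey, ``Improved bounds for planar $k$-sets and related problems,'' \emph{Discrete \& Computational Geometry}, vol.~19, pp. 373--382, 1998.

\bibitem{ABFK} N.~Alon, I.~B\'ar\'any, Z.~F\"uredi, and D.~J. Kleitman, ``Point selections and weak $\varepsilon$-nets for convex hulls,'' \emph{Combinatorics, Probability and Computing}, vol.~1, pp. 189--200, 1992.

\bibitem{ZV} R.~T. \v{Z}ivaljevi\'c and S.~T. Vre\'cica, ``The colored Tverberg's problem and complexes of injective functions,'' \emph{Journal of Combinatorial Theory, Series A}, vol.~61, pp. 309--318, 1992.

\bibitem{Montufar} G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio, ``On the number of linear regions of deep neural networks,'' in \emph{Advances in Neural Information Processing Systems 27}, 2014.

\bibitem{Raghu} M.~Raghu, B.~Poole, J.~Kleinberg, S.~Ganguli, and J.~Sohl-Dickstein, ``On the expressive power of deep neural networks,'' in \emph{Proceedings of the International Conference on Machine Learning}, 2017.

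\bibitem{Buck} R.~C. Buck, ``Partition of space,'' \emph{American Mathematical Monthly}, vol.~50, pp. 541--544, 1943.

\bibitem{CS} K.~L. Clarkson and P.~W. Shor, ``Applications of random sampling in computational geometry, II,'' \emph{Discrete \& Computational Geometry}, vol.~4, pp. 387--421, 1989.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd~ed. Springer, 2006.

\bibitem{CWW} K.~L. Clarkson, R.~Wang, and D.~P. Woodruff, ``Dimensionality reduction for Tukey regression,'' in \emph{Proceedings of the International Conference on Machine Learning}, 2019.

\bibitem{Cohen} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford, ``Uniform sampling for matrix approximation,'' in \emph{Proceedings of Innovations in Theoretical Computer Science}, 2015.

\bibitem{Ziegler} G.~M. Ziegler, ``Higher Bruhat orders and cyclic hyperplane arrangements,'' \emph{Topology}, vol.~32, pp. 259--279, 1993.

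\bibitem{Telgarsky} M.~Telgarsky, ``Benefits of depth in neural networks,'' in \emph{Proceedings of the Conference on Learning Theory}, 2016.

\bibitem{AW} J.-M. Aza\"is and M.~Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\end{thebibliography}

\end{document}
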